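# Support Vector Machines Beyond Uniform Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A Support Vector Machine (SVM) with tradeoff parameter $C$ has uniform stability $C$, so the bounds based on this notion are vacuous unless $C$ is small. We study what happens for larger $C$, with no assumption on the distribution. We prove that the hinge risk is more stable than the hypothesis itself by a factor $\sqrt m$, where $m$ is the sample size. This gives exponential bounds for cross-validation with moderately large folds. They hold with or without a bias term and remain informative when $C$ grows like a small power of $m$. We then prove that the leave-one-out error admits no such bound. The worst-case hypothesis stability of the SVM is essentially equal to its uniform stability. The leave-one-out error has no polynomial rate for $C=1$, and it is inconsistent for $C=m^\eta$, however small $\eta>0$ is.

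## 1. Introduction

Stability analysis aims at certifying the accuracy of a learned function from the data that produced it. Its main example is the SVM. Bousquet and Elisseeff (2002) showed that with a kernel bounded by one and a regularization parameter $\lambda$, the removal of an example changes the loss at any point by at most
$$C=\frac1{2\lambda m}.$$
This number is also the tradeoff parameter of the usual formulation of the algorithm. It is commonly set to one, or selected from a grid containing much larger values, and uniform stability then says nothing.

For the empirical error this is unavoidable. If the inputs are orthonormal, each example lowers its own loss by $\min(C,1)$ and has no effect on new points. The leave-one-out error has no such bias. Its accuracy is governed by a weaker notion, hypothesis stability, which averages over the sample and the test point. One could therefore hope that it remains accurate well after uniform stability has failed. Bousquet and Elisseeff (2002, Section 5.1) left the direct study of the hypothesis stability of regularization algorithms as an open problem.

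We solve this problem for the SVM, and the answer is negative. For $m^{-1/2}\lesssim C\le(\ln m)^{-10}$, the worst-case hypothesis stability is of exact order $C$, and the leave-one-out error can miss the risk by that amount in either direction. For $C=m^\eta$ it can miss by a constant.

The risk can nevertheless be estimated. We show that although one example may move the hypothesis by a constant, it moves the hinge risk only by about $m^{-1/2}$. It follows that cross-validation with folds of size $m^{3/4}$ satisfies, for every distribution and with probability at least $1-\delta$,
$$|R-R_{cv}|\le c\,(1+C)^{3/4}\,m^{-1/8}\ln\frac e\delta .$$
Here $R$ is the risk of the machine trained on the whole sample. Thus for $C=m^\eta$ with $0<\eta<1/6$, this form of cross-validation is consistent uniformly over distributions, while leave-one-out is not.

Section 2 fixes the notation, and Section 3 recalls the notions of stability involved. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

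### Previous work

Distribution-free bounds for the leave-one-out error go back to Rogers and Wagner (1978) and Devroye and Wagner (1979), who treated local rules. Kearns and Ron (1999) named the underlying property hypothesis stability and introduced error stability. For cross-validation with larger folds, see Blum et al. (1999), Kale et al. (2011) and the survey of Lei (2025).

The exponential bound of Bousquet and Elisseeff (2002) was improved by Feldman and Vondrák (2018, 2019) and by Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026) obtained the order $\beta\ln(1/\delta)+M\sqrt{\ln(1/\delta)/m}$ for uniform stability $\beta$ and losses bounded by $M$. Dewasurendra (2026) showed, with an algorithm designed for the purpose, that this is sharp. For the SVM these bounds tend to zero only if $C$ does. Hush et al. (2007) extended the stability approach to machines with a bias term.

Guarantees that go beyond uniform stability have been obtained under assumptions on the distribution (Rahnama Rad et al., 2020; Avelin and Viitasaari, 2022), or after modifying the algorithm by bagging (Soloff et al., 2024). We consider the unmodified SVM and arbitrary distributions.

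Two ideas in our proofs come from elsewhere. The first is that the examples beyond the margin are conditionally independent given the others. This is a stopping set property (Zuyev, 1999), and the resulting Lemma 6 is a close relative of the two-sided bounds of Campi and Garatti (2021) on the probability of a margin violation. The second is that linear constraints can simulate circuits (Dobkin et al., 1979). Our encoding of a sorting network follows Goemans (2015).

## 2. Preliminaries

### 2.1 Notations

The sample $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)\in\mathcal X\times\{-1,1\}$, is drawn i.i.d. from a distribution $D$. We write $S^{\setminus i}$ and $S^{\setminus B}$ for the sample without the index $i$, or without the set of indices $B$. All quantities are assumed measurable. The letter $c$ denotes a positive universal constant whose value may change.

Let $k$ be a kernel with $k(x,x)\le1$. We consider functions $f=h+b$, where $h$ belongs to the reproducing kernel Hilbert space and $b$ is a constant. We put $\|f\|=\|h\|_k+|b|$, so that $|f(x)|\le\|f\|$. The *hinge loss* is $\ell(f,z)=(1-yf(x))_+$ and the *clipped loss* is $\min(\ell,1)$. The hinge loss is meant unless we say otherwise.

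For a finite list $Q$ of examples, the SVM solution $A_Q$ minimizes
$$\Omega_Q(f)=\sum_{z\in Q}\ell(f,z)+\frac{\|h\|_k^2}{2C}.$$
The parameter $C$ is kept fixed when examples are removed. The machine *without bias* imposes $b=0$. For the machine *with bias*, $h$ is unique and the optimal values of $b$ form an interval, in which we take the point closest to zero. Our results cover both machines.

The solution satisfies
$$\|h\|_k\le\sqrt{2C|Q|},\qquad |b|\le1+\|h\|_k. \tag{1}$$
The first inequality follows from $\Omega_Q(0)=|Q|$. If the second failed, a small decrease of $|b|$ would not increase any loss.

The risk is $R(f)=\mathbb E_z\ell(f,z)$, and $R$ stands for $R(A_S)$. The *hold-out error* on a set $B$ is
$$R_B=\frac1{|B|}\sum_{i\in B}\ell(A_{S^{\setminus B}},z_i).$$
A *cross-validation estimate with fold size $q$*, denoted $R_{cv}$, is the average of $R_B$ over any fixed family of sets of size $q$. The leave-one-out error $R_{loo}$ is the average over all singletons.

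### 2.2 Main Tools

For a class $\mathcal G$ and points $z_1,\dots,z_n$, let $\mathrm{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(z_i)$, where the $\sigma_i$ are independent uniform signs. Composition with a 1-Lipschitz function does not increase this quantity (Ledoux and Talagrand, 1991). Symmetrization and McDiarmid's inequality give the following standard bound (see Bartlett and Mendelson, 2002).

**Theorem 1** *Let the functions of $\mathcal G$ take values in $[-1,1]$, and let $\mathrm{Rad}(\mathcal G)\le4\sqrt n$ for every choice of $n$ points. For $n$ i.i.d. points, with probability at least $1-\delta$,*
$$\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\big(g(z_i)-\mathbb Eg\big)\Big|\le8\sqrt n+\sqrt{2n\ln(2/\delta)} .$$

A *comparator* receives two numbers and outputs their maximum and their minimum. A *sorting network* is a fixed sequence of layers of disjoint comparators that sorts every input.

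**Theorem 2 (Batcher, 1968)** *For $n\le2^a$ inputs, there is a sorting network with at most $a(a+1)/2$ layers.*

We also use the inequalities of Bernstein and Chernoff, and the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). The latter states that an empirical distribution function is uniformly within $t/\sqrt m$ of the true one, except with probability $2e^{-2t^2}$.

## 3. Notions of Stability for the SVM

**Definition 3** *The* uniform stability, hypothesis stability *and* mean error stability *of $A$ are respectively*
$$\sup_{S,i,z}|\ell(A_S,z)-\ell(A_{S^{\setminus i}},z)|,\qquad \mathbb E_{S,z}|\ell(A_S,z)-\ell(A_{S^{\setminus 1}},z)|,\qquad \mathbb E_S|R(A_S)-R(A_{S^{\setminus 1}})| .$$

Each of these quantities bounds the next. Without bias, the first is at most $C$ (Bousquet and Elisseeff, 2002, Theorem 22). We will see that the large drop occurs between the second and the third.

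We need two deterministic facts. Let $U(f)=\{z:yf(x)>1\}$ be the region strictly beyond the margin.

**Lemma 4** *Adding to $Q$ points of $U(A_Q)$, or removing such points from $Q$, does not change the solution.*

**Proof** Let $f=A_Q$. Adding such points does not decrease the objective anywhere and leaves it unchanged at $f$. The set of minimizers can thus only shrink, and it still contains $f$.

Removing such points leaves the objective unchanged in a neighborhood of $f$, so $f$ remains a minimizer by convexity. Suppose another minimizer had a smaller $|b|$. Then the points close to $f$ on the segment joining the two would minimize $\Omega_Q$ with a smaller $|b|$, which is impossible. ■

**Lemma 5** *Let $f=A_S$, $f'=A_{S^{\setminus B}}$ and $H=\sum_{i\in B}\ell(f',z_i)$. Then*
$$\Big|\sum_{i=1}^m\big(\ell(f,z_i)-\ell(f',z_i)\big)\Big|\le H+2\sqrt{mH},\qquad\|f-f'\|\le4+3\sqrt{2CH}.$$

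**Proof** Write $f=h+b$ and $f'=h'+b'$. We have $\Omega_S(f')=\Omega_{S^{\setminus B}}(f')+H\le\Omega_S(f)+H$. By strong convexity in $h$,
$$\frac{\|h-h'\|_k^2}{2C}\le\Omega_S(f')-\Omega_S(f)\le H. \tag{2}$$
By (1) and (2), the two regularization terms differ by at most $\sqrt{2CH}\sqrt{2Cm}/C=2\sqrt{mH}$. This proves the first claim, and also the second for the machine without bias.

With bias, suppose first that $\Omega_S(f)\le H$. Then $\Omega_{S^{\setminus B}}(f')\le H$ as well, so $\|h\|_k$ and $\|h'\|_k$ are at most $\sqrt{2CH}$. By (1), $|b-b'|\le2+2\sqrt{2CH}$, and the claim follows.

Suppose now that $\Omega_S(f)>H$. The optimality conditions give numbers $\alpha_i\in[0,1]$, which vanish for points of $U(f)$, such that
$$h=C\sum_i\alpha_iy_ik(x_i,\cdot),\qquad\sum_i\alpha_iy_i=0,\qquad\ell(f,z_i)=\alpha_i(1-y_if(x_i)).$$
Hence $\sum_i\alpha_i=\sum_i\ell(f,z_i)+\|h\|_k^2/C\ge\Omega_S(f)$, and each label carries half of this sum.

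Let $a=|b-b'|-\|h-h'\|_k$, and assume $a>0$. Every point with $\alpha_i>0$ and $y_i=\operatorname{sign}(b-b')$ has $\ell(f',z_i)\ge a$. Therefore
$$\frac a2\,\Omega_S(f)\le\Omega_S(f')\le2\,\Omega_S(f).$$
Thus $a\le4$, which gives the claim. ■

## 4. Generalization Bounds from Error Stability

Lemma 5 shows that two solutions have close empirical errors. We want to transfer this to their risks. Uniform convergence does not suffice, since each solution may overfit by a constant. We will show that the two solutions overfit by almost the same amount.

### 4.1 The Examples Beyond the Margin

**Lemma 6** *Let $Q$ consist of $n\ge1$ i.i.d. examples. Put $U=U(A_Q)$, $\pi=D(U)$, $I=\{i:z_i\in U\}$ and $N=|I|$. The set $I$ and the examples outside $I$ determine $A_Q$. Given them, the examples in $I$ are i.i.d. with law $D(\cdot\mid U)$. Moreover, for all $t>0$,*
$$\mathbb P\big[\,|N/n-\pi|\ge t\,\big]\le4e^{-nt^2/4}.$$

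**Proof** Fix a set $I_0$, and let $g$ be the solution trained on the examples outside $I_0$. By Lemma 4, $I=I_0$ holds if and only if none of those examples lies in $U(g)$ and all the examples in $I_0$ do. In that case $A_Q=g$. This proves the first two claims.

Let $\nu_a$ be the law of $\pi$ for a sample of size $a$, restricted to the event $N=0$. The description just given shows that for every $n$,
$$\mathbb P[\,n-N=a,\ \pi\in du\,]=\binom na u^{n-a}\,\nu_a(du).$$
These measures have total mass one at the sample sizes $n+j$ and $n-j$. Expressing these two facts as expectations at size $n$ gives
$$\mathbb E\prod_{i=1}^{j}\frac{(n+i)\pi}{N+i}\le1,\qquad\mathbb E\Big[\mathbf 1_{\{N\ge j,\ \pi>0\}}\prod_{i=0}^{j-1}\frac{N-i}{(n-i)\pi}\Big]\le1 .$$

We may assume $t\le1$. Take $j=\lfloor nt/2\rfloor$. If $\pi\ge N/n+t$, every factor of the first product is at least $\pi/(\pi-t/2)$. If $N/n\ge\pi+t$, then $N\ge j$, we have $\pi>0$ almost surely, and every factor of the second product is at least $(\pi+t/2)/\pi$. In each case the ratio is at least $1/(1-t/2)\ge e^{t/2}$. By Markov's inequality, each of the two events has probability at most $e^{-jt/2}\le e^{1/2-nt^2/4}$. ■

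Let $a_f(z)=(yf(x)-1)_+$, and define
$$\mathcal G_f=\Big\{z\mapsto\min\big(s\,a_f(z),\,(yg(x))_+\big)\ :\ s>0,\ \|g\|\le1\Big\}.$$
These functions take values in $[0,1]$ and vanish outside $U(f)$. The next lemma shows that when $f$ is an SVM solution, they behave as if $f$ were independent of the sample.

**Lemma 7** *Let $B\subset\{1,\dots,m\}$ be fixed, possibly empty, and let $f=A_{S^{\setminus B}}$. With probability at least $1-\delta$,*
$$\sup_{\varphi\in\mathcal G_f}\Big|\sum_{i=1}^m\big(\varphi(z_i)-\mathbb E_z\varphi\big)\Big|\le c\sqrt{m\ln(e/\delta)} .$$

**Proof** We first bound $\mathrm{Rad}(\mathcal G_f)$ on $n$ points for a fixed $f$. Each member of $\mathcal G_f$ is the minimum of a function $\min(sa_f,1)$ and a function $(yg)_+$.

Functions of the first kind are nondecreasing in $a_f$, with values in $[0,1]$. After the points are ordered by decreasing $a_f$, their Rademacher sums are at most the largest partial sum of the signs. By Doob's inequality, this has expectation at most $2\sqrt n$. By contraction, the second family contributes at most
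$$\mathbb E\max\Big(\Big\|\sum_i\sigma_iy_ik(x_i,\cdot)\Big\|_k,\ \Big|\sum_i\sigma_iy_i\Big|\Big)\le\sqrt{2n}. \tag{3}$$
Since $\min(u,v)=(u+v-|u-v|)/2$, another contraction gives $\mathrm{Rad}(\mathcal G_f)\le2\sqrt n+\sqrt{2n}\le4\sqrt n$.

Now use the notation of Lemma 6 for $Q=S^{\setminus B}$, of size $n$. Put $\bar\varphi=\mathbb E_z[\varphi\mid U]$, with $\bar\varphi=0$ if $\pi=0$. Then $\mathbb E_z\varphi=\pi\bar\varphi$, and the sum in the statement equals
$$\sum_{i\in I}\big(\varphi(z_i)-\bar\varphi\big)+(N-n\pi)\bar\varphi+\sum_{i\in B}\big(\varphi(z_i)-\mathbb E_z\varphi\big).$$
Theorem 1 bounds the first term, conditionally on $I$ and the other examples of $Q$. Lemma 6 bounds the second. Theorem 1 bounds the third, conditionally on $Q$. ■

### 4.2 Stability of the Risk

Let $\Gamma(f)=R(f)-\frac1m\sum_{i=1}^m\ell(f,z_i)$.

**Theorem 8** *For every $C>0$ and every fixed set $B$, with probability at least $1-\delta$,*
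$$\big|\Gamma(A_S)-\Gamma(A_{S^{\setminus B}})\big|\le c\,\|A_S-A_{S^{\setminus B}}\|\sqrt{\frac{\ln(e/\delta)}m}.$$

**Proof** Let $f=A_S$, $f'=A_{S^{\setminus B}}$ and $\rho=\|f-f'\|$. We may assume $\rho>0$. Since $\ell(f,z)=1-yf(x)+a_f(z)$, we have
$$\ell(f,\cdot)-\ell(f',\cdot)=y(f'-f)+(a_f-a_{f'})_+-(a_{f'}-a_f)_+ .$$
The first term is $\rho$ times a function $yg$ with $\|g\|\le1$. Theorem 1 applies to this class by (3). For the second term, one checks that
$$(a_f-a_{f'})_+=\min\big(a_f,\,(y(f-f'))_+\big).$$
It is therefore $\rho$ times a member of $\mathcal G_f$. In the same way, the third term is $\rho$ times a member of $\mathcal G_{f'}$. It remains to apply Lemma 7 to the empty set and to $B$. ■

When $B$ contains all indices, $A_{S^{\setminus B}}=0$ and $\Gamma(0)=0$. The empirical error of the SVM is at most one. By (1), at any sample size and with probability at least $1-\delta$, we thus have
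$$R\le c\sqrt{(1+C)\ln(e/\delta)}. \tag{4}$$
For small sets $B$ we obtain the following.

**Theorem 9** *Let $B$ be a fixed set of size $q\ge1$, and let $H=qR_B$. With probability at least $1-\delta$,*
$$|R(A_S)-R(A_{S^{\setminus B}})|\le\frac Hm+2\sqrt{\frac Hm}+c\sqrt{\frac{(1+CH)\ln(e/\delta)}m}. \tag{5}$$
*Moreover, $r=\mathbb E\,R(A_{S^{\setminus B}})$ satisfies $r\le c\sqrt{1+C}$, and*
$$\mathbb E\,|R(A_S)-R(A_{S^{\setminus B}})|\le c\sqrt{\frac{1+(1+C)\,q\,r}m}. \tag{6}$$

**Proof** Inequality (5) combines Lemma 5 and Theorem 8. The bound on $r$ follows by integrating (4).

With $f,f'$ as above, let $Z=|\Gamma(f)-\Gamma(f')|/\|f-f'\|$, with $Z=0$ if $f=f'$. Theorem 8 gives $\mathbb EZ^2\le c/m$. Since $\mathbb EH=qr$, Lemma 5 and the Cauchy–Schwarz inequality bound the left side of (6) by
$$\frac{qr}m+2\sqrt{\frac{qr}m}+c\sqrt{\frac{1+Cqr}m}.$$
Finally, $qr/m\le\sqrt r\sqrt{qr/m}\le c\sqrt{(1+C)qr/m}$. ■

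In particular, for fixed $C$ the mean error stability is $O(m^{-1/2})$. Uniform stability only gives $O(1)$.

### 4.3 Exponential Bounds for Cross-Validation

**Theorem 10** *Let $R_{cv}$ have fold size $q=\lceil m^{3/4}\rceil$. For every distribution and every $C>0$, with probability at least $1-\delta$,*
$$|R-R_{cv}|\le c\,(1+C)^{3/4}\,m^{-1/8}\ln(e/\delta). \tag{7}$$
*For an arbitrary fold size $q$, let $V=\mathbb E_{S,z}\,\ell(A_{S^{\setminus B}},z)^2$, where $|B|=q$. Then*
$$\mathbb E\,|R-R_{cv}|\le\sqrt{\frac Vq}+c\sqrt{\frac{1+(1+C)\,q\sqrt V}m}. \tag{8}$$

**Proof** Consider first a single set $B$. Write $t=\ln(e/\delta)$ and $R'=R(A_{S^{\setminus B}})$. By (4), $R'\le c\sqrt{(1+C)t}$ with probability at least $1-\delta$. By (1), the loss of $A_{S^{\setminus B}}$ is at most $M=2+2\sqrt{2Cm}$, so its variance is at most $MR'$.

We apply Bernstein's inequality conditionally on $S^{\setminus B}$. Outside a further event of probability $\delta$,
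$$|R_B-R'|\le c\Big(\sqrt{\frac{MR't}q}+\frac{Mt}q\Big)\le c\sqrt{1+C}\;t\,m^{-1/8}.$$
Then $H/m=qR_B/m\le c\sqrt{1+C}\,t\,m^{-1/4}$. Inserting this in (5) proves (7) for $R_B$, after adjusting $c$.

Write this bound as $|R-R_B|\le a\ln(e/\delta)$. Since it holds for all $\delta$, we have $\mathbb E\exp(|R-R_B|/2a)\le2\sqrt e$. By convexity the same holds for the average $R_{cv}$, and Markov's inequality gives (7).

For (8), we use $\mathbb E|R_B-R'|\le\sqrt{V/q}$, inequality (6) with $r\le\sqrt V$, and the triangle inequality. ■

If $V$ is bounded and $1\le C\le m$, the choice $q=\lceil\sqrt{m/C}\,\rceil$ in (8) gives the rate $(C/m)^{1/4}$.

It is customary to select $C$ by cross-validation and then to train again on the whole sample. A union bound in (7) gives a guarantee for this procedure.

**Corollary 11** *Let $\mathcal C\subset(0,C_0]$ be finite, and let $\hat C$ minimize over $\mathcal C$ a cross-validation estimate with fold size $\lceil m^{3/4}\rceil$. With probability at least $1-\delta$,*
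$$R(A_S^{\hat C})\le\min_{C\in\mathcal C}R(A_S^C)+c\,(1+C_0)^{3/4}\,m^{-1/8}\ln\frac{e|\mathcal C|}\delta .$$

## 5. Lower Bounds for Hypothesis Stability and the Leave-One-Out Error

In this section the kernel is the Euclidean inner product. The distributions have finite support in the unit ball, and depend on $m$ and $C$.

**Theorem 12** *(a) There are constants $c,c',m_0>0$ with the following property. Let $m\ge m_0$ and $C\ge c'/\sqrt m$, and put $\beta=\min(C,(\ln m)^{-10})$. There is a distribution such that, for both the hinge loss and the clipped loss, the hypothesis stability is at least $c\beta$, and*
$$\mathbb P[R-R_{loo}\ge c\beta]\ge\tfrac15,\qquad\mathbb P[R_{loo}-R\ge c\beta]\ge\tfrac15. \tag{9}$$
*For this distribution, the mean error stability is at least $c\beta/\sqrt m$ for the hinge loss and at least $c\beta$ for the clipped loss.*

*(b) Let $0<\eta\le1/4$. For all sufficiently large $m$ and all $C\ge m^\eta$, there is a distribution for which (9) holds for the hinge loss with $\beta=\eta$.*

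We first describe the idea. We need a direction $v$ that affects the loss at many points, and along which a single removal moves the solution. The obstacle is that the many training points which depend on $v$ push it with a random total force, much larger than the force of one point. We therefore use part of the sample to make the SVM count this force exactly, and another part to cancel it up to a constant. The coordinate $v$ can then be made to follow the count modulo 4.

### 5.1 A System of Linear Constraints

Throughout, $m$ is large. Put
$$L=\lceil\log_2m\rceil^2,\quad d=\lceil m/L^9\rceil,\quad G=\lceil\sqrt m\rceil+1,\quad p_0=10^{-3},\quad\epsilon=10^{-6}.$$
The remaining parameters depend on the case:

- in case (a), $K=L^5$, $\theta=\min(C,1/K)/32$ and $\Lambda=1$;
- in case (b), $K=\lceil2/\eta\rceil+1$, $\theta=m^\eta/32$ and $\Lambda=Km^\eta$.

Let $p=p_0/\Lambda$. In both cases $\theta p\ge c\beta$, and
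$$\theta\le C/32,\quad32\theta K\le\Lambda,\quad K\le L^5,\quad1\le\Lambda=o(\sqrt m),\quad\Lambda^2/C=o(m). \tag{10}$$
Let $\chi(t)=0$ for $t\equiv0,1\pmod4$, and $\chi(t)=1$ otherwise.

We introduce the following real variables:

- a *counter* $u_j$ for each $j\le d$, and a *switch* $v$;
- *input wires* $e_{jl}$, for $j\le d$ and $-K<l\le K$;
- two further *wires* for the outputs of each comparator of a sorting network on the $2dK\le m$ input wires.

A *cut* is the list of the $2dK$ wires present at the start of the network, or after one of its layers. By Theorem 2 we may assume that there are at most $L$ cuts. We denote the wires of the last cut by $o_t$, $-dK<t\le dK$, with the largest output first.

For an integer vector $N=(N_1,\dots,N_d)$ with $|N_j|<K$, let $T=\sum_jN_j$. The *state* $\zeta^N$ is the assignment
$$u_j=N_j,\qquad e_{jl}=\mathbf 1_{\{l\le N_j\}},\qquad v=\epsilon\chi(T),$$
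in which the other wires carry the values computed by the network. In particular $o_t=\mathbf 1_{\{t\le T\}}$.

We regard assignments as points of a Euclidean space with origin $\zeta^0$ and norm
$$\|\zeta\|^2=\sum_ju_j^2+v^2+L^{-2}\sum_{\text{wires }a}(a-a^0)^2,$$
where $a^0$ is the value of $a$ in $\zeta^0$. Gradients refer to this structure. The coefficient of a wire is therefore multiplied by $L$ in the norm of a gradient.

Every state satisfies the following constraints.

1. For each $j$, we require $\sum_{l>n}e_{jl}\ge0$ for $-K\le n<K$, and $\sum_{l\le n}(1-e_{jl})\ge0$ for $-K<n\le K$.
2. For each $j$, we require $K\big(u_j+K-\sum_le_{jl}\big)=0$.
3. For a comparator with inputs $a,a'$ and outputs $a^+,a^-$, we require
$$a^++a^-=a+a',\qquad a^-\le a\le a^+,\qquad a^-\le a'\le a^+,\qquad0\le a^\pm\le1 .$$
4. We require $v-\epsilon\sum_t(\chi(t)-\chi(t-1))(o_t-o_t^0)=0$.

Counting each equality as two inequalities, we write all of these, without rescaling, as $\phi(\zeta)\le0$ with $\phi$ affine. Each satisfies $\|\nabla\phi\|\ge L$ and $|\phi(\zeta^0)|\le K$. Moreover,
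$$\Phi:=\sum_\phi\|\nabla\phi\|\le c\big(dK^{3/2}L+dKL^2+L\sqrt{dK}\big)=o(m). \tag{11}$$

### 5.2 The Distribution

Let $\mu=p_0m/(2G)$. We define several *types* of examples, each with an affine function $\psi$.

| Type | Probability | Function $\psi$ |
|---|---|---|
| vote $(j,s)$, with $j\le d$, $s=\pm1$ | $p/(2d)$ | $\Lambda(1-s/2)/\theta+s(v-u_j)$ |
| load | $p_0$ | $\frac1{2\theta}+\frac1{4p_0m}\sum_{j,l}(2l-1)(e_{jl}-e^0_{jl})$ |
| constraint $\phi$ | $p_0\lVert\nabla\phi\rVert/\Phi$ | $\phi/\lVert\nabla\phi\rVert$ |
| gate $t$, with $1\le t\le G$ | $p_0/(2G)$ | $(\epsilon(4o_t-2)-v)/\mu$ |
| gate $t$, with $-G<t\le0$ | $p_0/(2G)$ | $(\epsilon(2-4o_t)+v)/\mu$ |

All of these satisfy $\|\nabla\psi\|\le2$ and $\theta|\psi(\zeta^0)|\le2\Lambda$. With $\tau=\sqrt{C\theta/2}$, we attach to each type the vector
$$\xi=\Big(\frac{1-\theta\psi(\zeta^0)}{4\Lambda},\ -\frac\theta\tau\nabla\psi\Big).$$
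Since $\theta/\tau\le1/4$, we have $\|\xi\|^2\le9/16+1/4<1$. The remaining probability goes to two *anchor* types, $\xi=(1/(4\Lambda),0)$ and $\xi=(-1/(4\Lambda),0)$, in the ratio $2:1$.

An example is obtained by drawing a type and an independent uniform label $y$, and setting $x=y\xi$. For the weight vector $w=(4\Lambda,\tau\zeta)$ and $b=0$, an example other than an anchor has loss $\theta\psi(\zeta)_+$. On such vectors the objective equals a constant plus $\theta F(\zeta)$, where
$$F(\zeta)=\tfrac14\|\zeta\|^2+\sum_{i\text{ not an anchor}}\psi_i(\zeta)_+ . \tag{12}$$

### 5.3 The Solution of the SVM

Consider a sample of size $m$ or $m-1$. Let $N_j$ be the sum of the signs $s$ of its votes $(j,s)$, and let $T=\sum_jN_j$. We normalize the other counts as follows:

- $\omega_*$ is the number of loads divided by $p_0m$;
- $\omega_\phi$ is the number of copies of the constraint $\phi$ divided by $\|\nabla\phi\|$;
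- $\omega_t$ is the number of copies of gate $t$ divided by $\mu$.

Let $n_+^y$ and $n_-^y$ count the positive and negative anchors with label $y$. We call the sample *regular* if the following conditions hold.

- **(R1)** For both labels, $n_-^{-y}\ge0.16m$ and $n_+^y-n_-^{-y}\ge0.16m$. At most $m/20$ examples are not anchors.
- **(R2)** There are between $pm/4$ and $pm$ votes of each sign. Also $|N_j|<K$ for all $j$, and $|T|\le G$.
- **(R3)** We have $|\omega_*-1|\le1/(10K)$, and $\omega_\phi\ge10^4+3$ for all $\phi$.
- **(R4)** For every interval $J$ of gate indices, $|\sum_{t\in J}(\omega_t-1)|\le10^4$.

**Lemma 13** *With probability at least $0.99$, the sample $S$ and all the samples $S^{\setminus i}$ are regular.*

**Proof** We check each condition with enough room to allow one removal. The conditions on the numbers of anchors, votes and loads hold with probability tending to one, by Chebyshev's inequality.

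By (11), there are at most $m$ constraints, and the expected number of copies of $\phi$ is $\|\nabla\phi\|$ times a factor tending to infinity. Since $\|\nabla\phi\|\ge L\ge(\ln m)^2$, Chernoff's bound and a union bound give the condition on the $\omega_\phi$ with probability tending to one.

In case (a), $N_j$ has variance at most $L^9=K^2/L$. Bernstein's inequality then gives $\mathbb P[|N_j|\ge K-1]\le2e^{-L/4}$. In case (b), this probability is at most $(pm/d)^{K-1}\le(L^9m^{-\eta})^{K-1}$. Both bounds are $o(1/m)$. Also, $\mathbb P[|T|>\sqrt m]\le p\le10^{-3}$.

Finally, order the types so that the gates are consecutive. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $2e^{-8}$, the count of every interval of gates is within $4\sqrt m$ of its mean. This gives (R4), since $(4\sqrt m+1)/\mu\le10^4$. ■

**Lemma 14** *On a regular sample, the SVM with or without bias returns $w=(4\Lambda,\tau\zeta^N)$ and $b=0$.*

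The proof is given in Appendix A. We record here the hinge losses of this vector.

- Anchors have loss $0$ or $2$, and constraints have loss $0$.
- A vote $(j,s)$ has loss $\Lambda(1-s/2)+\theta s(\epsilon\chi(T)-N_j)$. This is within $\Lambda/32$ of $\Lambda(1-s/2)$.
- A load has loss $\frac12+\frac\theta{4p_0m}\sum_jN_j^2$. This is at most one, because
$$\theta\sum_jN_j^2\le\theta K\cdot2pm\le p_0m/16 . \tag{13}$$
- A gate has $\psi>0$ if $1\le t\le T$ or $T<t\le0$, and $\psi<0$ otherwise. Its loss is at most $3\epsilon\theta/\mu\le c\theta/\sqrt m$.

### 5.4 Proof of Theorem 12

We work on the event of Lemma 13. Removing an example that is not a vote leaves the solution unchanged. Removing a vote $(j,s)$ replaces $N_j$ by $N_j-s$, and $T$ by $T-s$.

*The leave-one-out error for the hinge loss.* Let $m_\pm$ be the numbers of votes of each sign. Put $W=\sum_{i\ne i'}s_is_{i'}\mathbf 1_{\{j_i=j_{i'}\}}$, the sum being over votes. Apart from the constants $\Lambda(1-s/2)$, the votes contribute nothing to $R$, because their signs are centered. Their contribution to $R_{loo}$ is
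$$\frac{\epsilon\theta}m\big(m_+\chi(T-1)-m_-\chi(T+1)\big)-\frac\theta mW .$$
We have $\mathbb EW^2\le2m^2p^2/d$ and $\mathbb E|m_\pm/m-p/2|\le\sqrt{p/m}=o(p)$.

The anchors, the loads and the constants $\Lambda(1-s/2)$ contribute to $R_{loo}-R$ only through differences between a frequency and its probability. The expected size of these contributions is at most $c\sqrt{\Lambda/m}$. The gates contribute at most $c\theta/\sqrt m=o(\theta p)$. Hence
$$R_{loo}-R=\frac{\epsilon\theta p}2\big(\chi(T-1)-\chi(T+1)\big)+Y, \tag{14}$$
where the expectation of $|Y|$ on our event is at most $c\sqrt{\Lambda/m}+o(\theta p)$.

Take $m$ large, and in case (a) take $c'$ large. By Markov's inequality, $|Y|\le\epsilon\theta p/4$ outside an event of probability $0.02$.

The difference in (14) is $1$ if $T\equiv0$ and $-1$ if $T\equiv2\pmod4$. The characteristic function of $T$ equals $(1-p)^m$ at $\pm\pi/2$ and $(1-2p)^m$ at $\pi$. Thus each residue has probability tending to $1/4$. This proves (9) for the hinge loss, and hence part (b). From now on we are in case (a).

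*The leave-one-out error for the clipped loss.* Votes with $s=-1$ now have constant loss $1$, while votes with $s=1$ keep their hinge loss. The sum $W$ is replaced by
$$W'=\sum_{i\ne i'}\mathbf 1_{\{s_i=1\}}\,s_{i'}\mathbf 1_{\{j_i=j_{i'}\}} .$$
This is a centered U-statistic with $\mathbb EW'^2\le c(m^2/d+m^3/d^2)=o(m^2)$. Apart from constants, the votes now contribute
$$\frac{\theta p}2\big(\epsilon\chi(T)-T/d\big) \tag{15}$$
to the risk, and $T/d=o(1)$. So (14) holds with $\chi(T-1)-\chi(T)$ in place of $\chi(T-1)-\chi(T+1)$. This is again $1$ for $T\equiv0$ and $-1$ for $T\equiv2$, and (9) follows.

*Hypothesis stability.* We always have $\chi(T-1)\ne\chi(T+1)$. By (R2), there are therefore at least $pm/4$ votes whose removal changes $\chi(T)$. We call them *pivotal*. Removing a pivotal vote changes both losses by $\epsilon\theta$ at every vote $(j,1)$ attached to another counter. These votes have probability $p(1-1/d)/2$. Averaging over the removed index and using symmetry gives the lower bound $c\theta$.

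*Error stability.* By the list of losses, the hinge risk equals a constant plus
$$\frac\theta{4m}\sum_jN_j^2+\frac{\epsilon\theta}m\big(2|T|-T\chi(T)\big).$$
A pivotal removal changes this by at least $\frac\theta m\big(\epsilon(|T|-3)-K\big)$, and by at most $c\theta/\sqrt m$. By the central limit theorem, $|T|\ge\sqrt{pm}/2$ with probability at least $1/2$. This gives the lower bound $c\theta/\sqrt m$.

The clipped risk contains in addition the term (15). A pivotal removal changes this term by at least $\theta p(\epsilon-1/d)/2$, which gives the lower bound $c\theta$. ■

## 6. Discussion

Consider the machine without bias, with $c'/\sqrt m\le C\le(\ln m)^{-10}$. Theorem 12 shows that its worst-case hypothesis stability is of exact order $1/(\lambda m)$. For the clipped loss, the second moment bound of Feldman and Vondrák (2018) gives $\mathbb E|R-R_{loo}|\le c(C+m^{-1/2})$, and Theorem 12 shows that this order is exact as well. Bousquet and Elisseeff (2002) observed that their bounds for the empirical and leave-one-out errors were almost identical. For the SVM, this resemblance is a true feature of the worst case.

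The condition $\lambda\gg1/m$ is, however, a limitation of these two estimators. With larger folds, the risk can be estimated for $\lambda\gg m^{-7/6}$ under every distribution. When the loss has a bounded second moment, $\lambda\gg m^{-2}$ is enough.

The upper bounds concern the hinge risk, which dominates the probability of misclassification. This choice matters, since by Theorem 12 the analogue of (6) is false for the clipped loss.

For fixed $C$, the order $m^{-1/2}$ of the mean error stability is optimal up to a power of $\ln m$. We do not claim that the exponents in Theorem 10 are optimal. We have also not decided whether the leave-one-out error is consistent for fixed $C$. Theorem 12 shows only that its rate cannot be better than $(\ln m)^{-10}$.

## 7. Conclusion

We have compared three notions of stability for the SVM. In the worst case, hypothesis stability is essentially no better than uniform stability, while error stability is better by a factor $\sqrt m$ for fixed $C$. As a result, cross-validation with suitable folds satisfies distribution-free exponential bounds in a range of parameters where the leave-one-out error is inconsistent.

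It remains to find the best rate at which the hinge risk can be estimated. It would also be interesting to treat support vector regression, whose loss does not split into a linear part and a part carried by the inactive examples.

## Appendix A. Proof of Lemma 14

We first show that $\zeta^N$ minimizes the function $F$ of (12). We then deal with the first coordinate of $w$ and with the bias.

Let $\zeta$ be close to $\zeta^N$, and denote by a dot the deviation of a variable from its value in $\zeta^N$. Put
$$\Delta=\sum_{j,l}|\dot e_{jl}|,\qquad E=\sum_\phi\phi(\zeta)_+ .$$

**Step 1: the input wires.** Fix $j$. Let $P_n=\sum_{l>n}\dot e_{jl}$ for $n\ge N_j$, and $P'_n=-\sum_{l\le n}\dot e_{jl}$ for $n\le N_j$. Unless they are empty sums, these are among the quantities that the first group of constraints requires to be nonnegative. Comparing coefficients gives
$$\sum_l(2l-1-2N_j)\dot e_{jl}=P_{N_j}+P'_{N_j}+2\sum_{n>N_j}P_n+2\sum_{n<N_j}P'_n .$$
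Each $\dot e_{jl}$ is a difference of two consecutive $P_n$ or of two consecutive $P_n'$. So the right side, with every term replaced by its absolute value, is at least $\sum_l|\dot e_{jl}|$. Using $x=|x|-2(-x)_+$ and summing over $j$, we obtain
$$\sum_{j,l}(2l-1-2N_j)\dot e_{jl}\ge\Delta-4E_1,$$
where $E_1$ is the part of $E$ due to the first group.

The part due to the second group is $E_2=K\sum_j|\dot u_j-\sum_l\dot e_{jl}|$. With $|N_j|<K$ and (R3), it follows that
$$\sum_j\Big(-\frac{N_j}2\dot u_j+\frac{\omega_*}4\sum_l(2l-1)\dot e_{jl}\Big)\ge\frac\Delta4-E_1-\frac{E_2}2-\frac\Delta{20}\ge\frac\Delta5-E. \tag{16}$$

**Step 2: the network.** Let $E'$ be the part of $E$ due to one comparator. We claim that
$$|\dot a^+|+|\dot a^-|\le|\dot a|+|\dot a'|+2E'.$$
If both inputs are $0$ in $\zeta^N$, this follows from
$$|a^+|+|a^-|=a^++a^-+2(-a^+)_++2(-a^-)_+$$
and the constraint on the sum. The case where both inputs are $1$ is symmetric. If $a$ is $1$ and $a'$ is $0$ in $\zeta^N$, we add the two inequalities
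$$|1-a^+|\le|1-a|+(a-a^+)_++(a^+-1)_+,\qquad|a^-|\le|a'|+(a^--a')_++(-a^-)_+ .$$

By induction over the layers, the total absolute deviation on every cut is at most $\Delta+2E$. With the last constraint, this gives
$$\sum_{\text{wires }a}|\dot a|\le L(\Delta+2E),\qquad\sum_t|\dot o_t|\le\Delta+2E,\qquad|\dot v|\le\epsilon(\Delta+2E)+E. \tag{17}$$

**Step 3: optimality of the state.** Near $\zeta^N$, the functions $\psi$ of the votes, loads and gates keep their signs. We bound the quadratic term of $F$ from below by its linearization, and collect the contributions to $F(\zeta)-F(\zeta^N)$. Write $b_0=10^4+1$.

- The terms in the counters, together with the loads, give the left side of (16).
- The quadratic term in the wires gives at least $-(\Delta+2E)/(2L)\ge-(\Delta+2E)/10$.
- The coefficient of $\dot v$ receives $T$ from the votes, at most $\epsilon/2$ from the quadratic term, and, by (R4), a number within $10^4$ of $-T$ from the gates. The gates also give each $\dot o_t$ a coefficient of size at most $4\epsilon b_0$. By (17), these terms add up to at least
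$$-5\epsilon b_0(\Delta+2E)-b_0E\ge-(\Delta+2E)/10-b_0E .$$
- By (R3), the constraints give at least $(b_0+2)E$.

The total is at least
$$\frac\Delta5-E-\frac{\Delta+2E}5+2E\ge0 .$$
So $\zeta^N$ is a local minimizer of $F$. By strict convexity it is the unique global one.

**Step 4: the anchors.** Let $\tilde\Omega$ be the objective without the losses of the anchors. Let $\Omega^*$ be its minimum over the vectors $w$ with first coordinate $4\Lambda$, with $b=0$. By Step 3, it is attained at $(4\Lambda,\tau\zeta^N)$.

We first bound $\Omega^*$. Comparators do not increase $\ell_1$ distances, so $\zeta^N$ and $\zeta^0$ differ in at most $\sum_j|N_j|$ wires of each cut. By (10) and (13), the regularization term is then at most $p_0m+o(m)$. By the list of losses, the votes contribute at most $4p_0m$, the loads at most $2p_0m$, and the gates $o(m)$. Hence $\Omega^*\le m/20$.

Any vector near $(4\Lambda,\tau\zeta^N)$ can be written as $\rho\tilde w$, where $\tilde w$ has first coordinate $4\Lambda$ and $\rho$ is close to one. Put $\sigma=|\rho-1|+|b|$. For every real $t$,
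$$(1-\rho t-yb)_+\ge\rho(1-t)_+-\sigma .$$
With (R1), this gives
$$\tilde\Omega(\rho\tilde w,b)\ge\min(\rho,\rho^2)\,\Omega^*-\frac m{20}\sigma\ge\Omega^*-0.15\,m\sigma .$$

Now let $t_y=\rho-1+yb$. A positive anchor with label $y$ has loss $(-t_y)_+$, and a negative anchor with label $-y$ has loss at least $2+t_y$. By (R1), the total loss of the anchors exceeds its value at $\rho=1$, $b=0$ by at least
$$\sum_y\big(n_+^y(-t_y)_++n_-^{-y}t_y\big)\ge0.16\,m\,(|t_1|+|t_{-1}|)\ge0.16\,m\sigma .$$
The full objective thus increases by at least $0.01m\sigma$. Together with Step 3 and convexity, this shows that $w=(4\Lambda,\tau\zeta^N)$, $b=0$ is its unique minimizer. ■
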